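# Affirmative Action in India with General Counting Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** An applicant who belongs to several groups protected by horizontal reservations can be counted toward one of their quotas, toward all of them, or toward some combinations and not others. We classify these *counting policies*. We assume that credit toward a quota is all-or-nothing, that no two quotas protect the same group, and that an applicant may belong to no protected group. The groups may otherwise overlap arbitrarily. A policy admits a merit-optimal selection for all quotas, capacities, merit orderings and applicant pools at which the quotas can be met if and only if it is *perfect*: it is determined by the pairs of quotas that may be counted together, and an associated graph is perfect in the sense of Berge. Under a perfect policy, a substitutable choice rule makes this selection, and deferred acceptance is stable, strategy-proof and free of justified envy. Under any other policy, some market with two institutions has no stable matching, whichever merit-undominated choice rules they use. With hierarchical reservations, every perfect policy amounts to one-to-all counting with weakly larger quotas. If quotas are reduced when too few eligible applicants apply, substitutability requires a smaller class of policies, which we also identify.

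## 1. Introduction

Public employers and universities in India guarantee minimum numbers of positions to women, persons with disabilities and several other groups. These guarantees are the **horizontal reservations**. They are applied separately inside each vertical category, such as the Scheduled Castes or the open category. The protected groups overlap, so an authority must decide toward which quotas an admitted applicant is counted. Aygün and Turhan (2026a) point out that Indian law does not make this decision for it.

Two answers have been studied. Under **one-to-one** counting, an applicant is counted toward at most one quota. Sönmez and Yenmez (2022) show that one selection is then better in merit, rank by rank, than every other compliant selection. Under **one-to-all** counting, she is counted toward every quota for which she is eligible. Aygün and Turhan (2026a) obtain a merit-optimal selection for this policy when the groups are hierarchical, and show that stable matchings may fail to exist when they are not. They describe the choice between the two policies as a trade-off between merit and affirmative action.

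An authority facing this trade-off could also compromise. Suppose that it has quotas for women, for widows and for destitute widows. It might rule that nobody is counted more than twice. It might instead rule that each sub-quota can be counted together with the quota directly above it, and with no other. The two rules sound alike, yet the second always has a merit-optimal selection and the first does not. We therefore ask: *which counting policies are compatible with merit-optimality and stability?*

We allow a policy to specify, for each kind of applicant, any family of combinations of quotas toward which she can be counted. To each policy we attach a **counting graph**. Theorem 1 shows that merit-optimal selections exist for all quotas and applicant pools if and only if the policy is determined by its pairs and its counting graph is perfect. We call such policies **perfect**. The theorem assumes that different quotas protect different groups and that an applicant may be unprotected. It does not assume a hierarchy. It gives the two known results a common cause: the counting graph is bipartite under one-to-one counting, and it is a comparability graph under hierarchical one-to-all counting.

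For perfect policies we define the **shortfall choice rule**. Theorem 2 shows that it is merit-optimal, substitutable and fair. Theorem 3 shows that perfection is also the exact boundary for stability. With perfect policies, deferred acceptance is stable and strategy-proof and eliminates justified envy. With any other policy, there is a market with two institutions and a common merit ordering in which no merit-undominated choice rules admit a stable matching.

Two further results concern the setting of Aygün and Turhan (2026a). Proposition 2 shows that, on a hierarchy, every perfect policy is one-to-all counting with adjusted quotas. Their hierarchical choice rule therefore implements every perfect policy on the pools that can meet the quotas. Theorem 4 adopts their convention that a quota is reduced when too few eligible applicants apply. Substitutability then requires the policy to be transitive as well.

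Section 2 studies a single vertical category, and Section 3 a centralized market. Section 4 specializes to hierarchies, and Section 5 treats reduced quotas. Section 6 discusses related work, and Section 7 concludes. The proofs are in the appendices.

## 2. A Single Vertical Category

### 2.1. Horizontal Types and Counting Policies

Let $H$ be a finite set of horizontal types and $U$ a finite set of applicant **kinds**. Kind $u$ has the types $\rho(u)\subseteq H$. Let $N(h)=\{u:h\in\rho(u)\}$, and let $N(J)=\bigcup_{h\in J}N(h)$ for $J\subseteq H$. The following assumption is in force throughout.

**Assumption 1.** The sets $N(h)$, $h\in H$, are nonempty and distinct, and some kind has no type.

We write $g\le h$ if $N(g)\subseteq N(h)$. By Assumption 1, this is a partial order. Two types are **nested** if they are comparable. Reservations are **hierarchical** if any two types shared by some kind are nested.

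Each applicant $i$ has a kind $u(i)$, and we write $\rho(i)$ for $\rho(u(i))$. Sets of applicants are finite and may contain any number of applicants of each kind. For a set $A$ of applicants, $A_h$ is the set of those with type $h$, and $A_J=\bigcup_{h\in J}A_h$. We abbreviate $A\cup\{i\}$ and $A\setminus\{i\}$ to $A+i$ and $A-i$.

**Definition 1.** A **counting policy** $\Gamma$ assigns to each kind $u$ a family $\Gamma_u$ of subsets of $\rho(u)$. The family contains $\emptyset$ and all singletons in $\rho(u)$, and is closed under taking subsets.

The members of $\Gamma_u$ are the combinations of types with which an applicant of kind $u$ can be credited. One-to-one counting permits the sets of size at most one. One-to-all counting permits all subsets of $\rho(u)$. Two kinds may have the same types and be treated differently.

A **quota vector** is an element $\kappa\in\mathbb Z_+^H$, and $\kappa(J)=\sum_{h\in J}\kappa_h$. A set $B$ of applicants **meets** $\kappa$ if each $i\in B$ can be credited with a set in $\Gamma_{u(i)}$ so that every type $h$ is credited to at least $\kappa_h$ applicants. Let $\theta(\kappa)$ be the smallest size of a set that meets $\kappa$.

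### 2.2. Choice Rules and Comparison Based on Merit

A **problem** consists of a set $I$ of applicants, a strict merit ordering $\succ$ of $I$, a quota vector $\kappa$, and a capacity $q\ge\theta(\kappa)$. The feasible selections from a pool $A\subseteq I$ are
$$
\mathcal F(A)=\{B\subseteq A:\ |B|=\min\{q,|A|\}\text{ and }B\text{ meets }\kappa\}.
$$

Let $B\neq B'$ have the same size. Following Gale (1968), $B$ **merit-dominates** $B'$ if, for each $k$, the $k$-th best member of $B$ is ranked at least as high as the $k$-th best member of $B'$. A member of a family of sets is **merit-optimal** if it merit-dominates all the other members.

A **choice rule** selects $C(A)\subseteq A$ with $|C(A)|\le q$ from every pool $A$. It is

- **merit-undominated** if, whenever $\mathcal F(A)\ne\emptyset$, $C(A)$ belongs to $\mathcal F(A)$ and no member of $\mathcal F(A)$ merit-dominates it;
- **substitutable** if $C(A)-j\subseteq C(A-j)$ for all $A$ and all $j\in A$;
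- **acceptant** if $|C(A)|=\min\{q,|A|\}$ for all $A$;
- **fair** if $j\in C(A)$, $i\in A$, $i\succ j$ and $\rho(i)\supseteq\rho(j)$ imply $i\in C(A)$.

An acceptant rule is **size monotone**: enlarging the pool never reduces the number chosen.

### 2.3. Perfect Counting Policies

Distinct types $g,h$ are **compatible** if $\{g,h\}\in\Gamma_u$ for some $u$. A policy is **pairwise** if each $\Gamma_u$ consists of all sets of pairwise compatible types in $\rho(u)$.

**Definition 2.** The **counting graph** $G$ has vertex set $H\cup U\cup\{z\}$, where $z$ is one additional vertex. Its edges join compatible types to each other, each kind $u$ to the types in $\rho(u)$, and $z$ to every kind.

A graph is *perfect* if, in each induced subgraph, the chromatic number equals the size of a largest clique. An *odd hole* is an induced cycle of odd length at least five, and an *odd antihole* is an induced complement of such a cycle. By the strong perfect graph theorem (Chudnovsky et al., 2006), a graph is perfect if and only if it has no odd hole and no odd antihole.

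**Definition 3.** A counting policy is **perfect** if it is pairwise and its counting graph is perfect.

**Theorem 1.** *Under Assumption 1, the following are equivalent for a counting policy.*

1. *The policy is perfect.*
2. *In every problem, every nonempty family $\mathcal F(A)$ has a merit-optimal member.*
3. *For every $\kappa$, every set that meets $\kappa$ has a subset of size $\theta(\kappa)$ that meets $\kappa$.*

One-to-one counting is perfect because its graph is bipartite. If compatible types $g,h$ are not nested, take $u\in N(g)\setminus N(h)$ and $u'\in N(h)\setminus N(g)$. Then $z,u,g,h,u'$ is an odd hole. Thus **a perfect policy counts two types together only if they are nested**. This five-cycle is the obstruction behind Proposition 5 of Aygün and Turhan (2026a). Nesting does not suffice, however, even when all the types are linearly ordered.

**Example 1 (a cap).** Suppose that an applicant can be credited with any $k$ or fewer of her types, where $k\ge2$. If some kind has more than $k$ types, the policy is not pairwise. Concretely, let $k=2$ and $q=4$, and take three nested types with quota two each. Applicants $a_1,a_2,a_3$ have all three types, $b_1,b_2$ have only the outermost, and $d$ has none. Let $d\succ b_1\succ b_2\succ a_1\succ a_2\succ a_3$. Both $\{d,a_1,a_2,a_3\}$ and $\{b_1,b_2,a_1,a_2\}$ are feasible and undominated.

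**Example 2 (adjacent levels).** Let $H=\{h_1<h_2<\dots<h_L\}$. The pairwise policy whose compatible pairs are the pairs $\{h_\ell,h_{\ell+1}\}$ is perfect.

**Example 3 (a long obstruction).** Let $k\ge 2$, and consider the pairwise policy on types $g_1,\dots,g_{2k}$ whose compatible pairs are the pairs $\{g_\ell,g_{\ell+1}\}$. Suppose that
$$
g_2<g_4<\dots<g_{2k-2}<g_3<g_5<\dots<g_{2k-1}<g_1<g_{2k}.
$$
This policy is not perfect, but it becomes perfect when any one type is deleted. Hence no test that inspects a bounded number of types at a time can replace Definition 3.

Examples 2 and 3 are verified in Appendix A.

### 2.4. Shortfall Choice Rule

Fix $\kappa$. The **shortfall** $\sigma(B)$ is the smallest number of further applicants, of any kinds, whose addition makes $B$ meet $\kappa$. Call a set of types **independent** if no two of its members are compatible. The empty set is independent.

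**Proposition 1.** *If the policy is perfect, then*
$$
\sigma(B)=\max\{\kappa(J)-|B_J|:\ J\subseteq H\text{ independent}\},
$$
*and $r(B)=\theta(\kappa)-\sigma(B)$ is the rank function of a matroid on any set of applicants.*

Let $\operatorname{Top}_m(A)$ denote the $\min\{m,|A|\}$ best members of $A$.

**Shortfall choice rule.** Given a pool $A$, consider its members in decreasing order of merit. Select an applicant if she reduces the shortfall of the set selected so far. Call the result $R(A)$, and put
$$
C^\Gamma(A)=R(A)\cup\operatorname{Top}_{q-|R(A)|}(A\setminus R(A)). \tag{1}
$$
For a perfect policy, Proposition 1 gives $|R(A)|=r(A)\le\theta(\kappa)\le q$.

**Theorem 2.** *Let the policy be perfect. In every problem and for every pool $A$, the set $C^\Gamma(A)$ is the merit-optimal member of*
$$
\{B\subseteq A:\ |B|=\min\{q,|A|\}\text{ and }\sigma(B)=\sigma(A)\}.
$$
*This family equals $\mathcal F(A)$ whenever $A$ meets $\kappa$. The rule $C^\Gamma$ is merit-undominated, substitutable, acceptant and fair.*

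Under one-to-one counting, the shortfall is the number of reserved positions that cannot be filled, and $C^\Gamma$ is the meritorious horizontal choice rule of Sönmez and Yenmez (2022).

Both the test and the rule are tractable. Perfection of a graph can be checked in polynomial time (Chudnovsky et al., 2005). By Proposition 1, $\sigma(B)+|B|$ is the maximum weight of an independent set in $G-z$, where type $h$ has weight $\kappa_h$ and each kind is weighted by its number of applicants in $B$. In a perfect graph, this maximum is computable in polynomial time (Grötschel et al., 1981).

## 3. Centralized Matching Market

Consider finitely many institutions and a common set of applicants. Each institution $s$ has its own counting policy, merit ordering $\succ_s$, quotas, capacity and choice rule $C_s$. Each applicant has a strict preference over the institutions and being unmatched.

A matching $\mu$ assigns each applicant to at most one institution. It is **stable** if

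1. no applicant prefers being unmatched to her assignment;
2. $C_s(\mu(s))=\mu(s)$ for every $s$; and
3. there are no institution $s$ and nonempty set $Z$ of applicants, all of whom prefer $s$ to their assignments, with $Z\subseteq C_s(\mu(s)\cup Z)$.

A matching **eliminates justified envy** if, whenever $i$ prefers $s$ to her assignment and $j\in\mu(s)$, we have $j\succ_s i$ or $\rho(i)\not\supseteq\rho(j)$. A mechanism is **strategy-proof** if no applicant ever gains by misreporting her preference.

We use **deferred acceptance** in its cumulative form. At each step, an applicant who is not held proposes to her best acceptable institution that she has not yet tried. Each institution holds its choice from all who have proposed to it so far.

**Theorem 3.** *Let Assumption 1 hold.*

1. *If every institution has a perfect policy and uses its shortfall choice rule, then deferred acceptance is stable, is strategy-proof, and eliminates justified envy.*
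2. *If a policy is not perfect, there is a problem in which no merit-undominated choice rule is substitutable. This problem can be embedded in a market with two institutions and a common merit ordering that has no stable matching, whichever merit-undominated choice rules the institutions use.*

Part 1 also covers markets in which applicants rank pairs of an institution and a vertical category, as in Aygün and Turhan (2026a). Treat each pair as a separate institution, which only eligible applicants may list. The outcome is then also stable for the aggregate choice rules that fill an institution's categories one after another. This is shown at the end of the proof of part 1.

## 4. Hierarchical Reservations

For each type $h$, define the **effective quota**
$$
\kappa^*_h=\max\{\kappa(J):\ J\text{ independent and }g\le h\text{ for all }g\in J\}.
$$

**Proposition 2.** *Let reservations be hierarchical and the policy perfect. A set $B$ meets $\kappa$ if and only if $|B_h|\ge\kappa_h^*$ for every $h$. On every pool that meets $\kappa$, the rule $C^\Gamma$ agrees with the hierarchical choice rule of Aygün and Turhan (2026a) run with quotas $\kappa^*$.*

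As an illustration, take quotas of 30 for women, 10 for widows and 4 for destitute widows. The effective quotas are as follows.

| Policy | Women | Widows | Destitute widows |
|---|---|---|---|
| One-to-all | 30 | 10 | 4 |
| Adjacent levels (Example 2) | 34 | 10 | 4 |
| One-to-one | 44 | 14 | 4 |

On a hierarchy, then, an intermediate policy either restates one-to-all counting with other quotas or loses merit-optimality in some problem.

## 5. Extension: Reduced Quotas

Our notion of a merit-undominated rule does not restrict the choice from a pool that cannot meet $\kappa$. Aygün and Turhan (2026a) ask for more, under both of their policies. They replace $\kappa$ by the **reduced quotas** $\kappa^A_h=\min\{\kappa_h,|A_h|\}$.

Let $\mathcal F^\circ(A)$ be defined like $\mathcal F(A)$, with $\kappa^A$ in place of $\kappa$. Call a rule **merit-undominated under reduced quotas** if it satisfies the definition of Section 2.2 with $\mathcal F^\circ$ in place of $\mathcal F$.

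Theorem 1 is unchanged by this convention. Indeed, $\mathcal F^\circ(A)$ is the feasible family for another quota vector, and it equals $\mathcal F(A)$ whenever the latter is nonempty. Substitutability is affected, because an applicant's arrival can now raise a quota.

**Definition 4.** A policy is **transitive** if it is pairwise, compatible types are nested, and the following holds: if $f<g<h$ and $g$ is compatible with both $f$ and $h$, then $f$ and $h$ are compatible.

**Theorem 4.** *Under Assumption 1, every problem admits a substitutable choice rule that is merit-undominated under reduced quotas if and only if the policy is transitive. Every transitive policy is perfect, and the rule can be taken to be acceptant.*

One-to-one counting and hierarchical one-to-all counting are transitive. The policy of Example 2 is perfect but, for $L\ge3$, not transitive. For that policy, substitutability depends on how the authority treats a quota for which too few applicants are eligible.

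## 6. Relation to the Literature

Our starting point is Aygün and Turhan (2026a), who compare one-to-all and one-to-one counting on a hierarchy. One-to-one counting is studied by Kurata et al. (2017) and Sönmez and Yenmez (2022). Sönmez and Yenmez (2020) analyze both conventions, treating one-to-all counting for two overlapping groups. Doğan et al. (2026) study overlapping reserves without a common priority. Nested quotas also appear in Huang (2010) and Gonczarowski et al. (2019). These papers work with given counting conventions. We know of no earlier classification of the conventions themselves. The two-institution market in Theorem 3 is modeled on the one in Proposition 5 of Aygün and Turhan (2026a).

The role of matroids is well understood. Gale (1968) shows that the greedy basis is merit-optimal, and Fleiner (2001) uses greedy choice to obtain stable matchings. Aygün and Turhan (2026b) explain the final merit step in (1) through matroid elongation. Hafalir et al. (2022) and Echenique et al. (2026) give exchange conditions on abstract distributional objectives under which greedy choice is well behaved, and the latter also prove necessity. Once Proposition 1 is available, Theorem 2 and the first part of Theorem 3 follow these known lines. Our contribution is to determine which counting policies produce a matroid, by a finite condition on the policy that mentions no quotas, pools or priorities.

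Crediting applicants is a list multicoloring problem in which the applicants are the colors. The inequalities $|B_J|\ge\kappa(J)$ are Hall-type conditions of the sort studied by Hilton and Johnson (1990), and adding a vertex for each color is a standard device. The exchange in the proof of Proposition 1 is a Kempe-chain argument, as in the theory of even pairs (Fonlupt and Uhry, 1982). Boros and Gurvich (1996) give a different link between perfect graphs and stability, through kernels. The sufficiency half of Theorem 4 combines Fulkerson's (1956) reduction of chain covers to bipartite matching with the familiar alternating-path argument for assignment problems (cf. Shapley, 1962). The point of that theorem is its converse.

## 7. Conclusion

Under Assumption 1, an authority that wants its counting policy to work for all quotas and applicant pools faces the same restriction whether it cares about merit-optimality or about stability with merit-undominated choices: the policy must be perfect. If quotas are reduced when applicants are scarce, substitutability further requires transitivity.

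The classification has two limits. An imperfect policy may behave well at a particular quota vector, and we do not characterize those vectors. We also do not treat policies that give an applicant fractional credit toward a quota.

## APPENDIX A

Besides the strong perfect graph theorem, we use two published results. Write $\alpha$ and $\omega$ for the largest sizes of an independent set and of a clique.

**Fact 1** (Lovász, 1972a). The vertices of a perfect graph can be partitioned into $\alpha$ cliques. A graph stays perfect when a vertex is replaced by any number of mutually nonadjacent copies with the same neighbors.

**Fact 2** (Lovász, 1972b; Padberg, 1974). Suppose that a graph on $n$ vertices is not perfect, but all its proper induced subgraphs are. Then $\omega\ge2$ and $n=\alpha\omega+1$. There are exactly $n$ cliques of size $\omega$, each vertex lies in exactly $\omega$ of them, and their incidence vectors are linearly independent.

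### Proof of Theorem 1

**(1) implies (2).** This follows from Theorem 2. The proofs of Proposition 1 and Theorem 2 do not use Theorem 1.

**(2) implies (3).** If (3) fails, some inclusion-minimal set $B$ meeting some $\kappa$ has $|B|>\theta(\kappa)$. Let $B_0$ be a disjoint set of size $\theta(\kappa)$ that meets $\kappa$, and let $d$ be a further applicant with no type. Put $q=|B|$ and $I=(B\cup B_0)+d$. Rank $d$ first, then $B$, then $B_0$.

The family $\mathcal F(I)$ contains $B$, and it contains a superset of $B_0+d$. A merit-optimal member must therefore contain $d$ and lie among the $q+1$ best applicants, who form $B+d$. Removing $d$ from it leaves a proper subset of $B$ that meets $\kappa$, a contradiction.

**(3) implies (1).** Assume (3). Call a set of types *creditable* if it belongs to some $\Gamma_u$. Quotas not mentioned below are zero.

**Claim 1.** *If $K$ is creditable and $K\subseteq\rho(u)$, then $K\in\Gamma_u$.*

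*Proof.* We may assume $K\neq\emptyset$. Give quota one to each type in $K$, so that $\theta(\kappa)=1$. A set of $|K|$ applicants of kind $u$ meets $\kappa$. By (3), one of them does so alone. ∎

**Claim 2.** *Compatible types are nested.*

*Proof.* Give quota one to compatible types $g$ and $h$, so that $\theta(\kappa)=1$. If they are not nested, take an applicant with $g$ but not $h$ and another with $h$ but not $g$. Together they meet $\kappa$, and neither does so alone. This contradicts (3). ∎

**Claim 3.** *Every clique of types is creditable, and the policy is pairwise.*

*Proof.* Let $K$ be a minimal clique of types that is not creditable. Then $m=|K|\ge3$, and by Claim 2 we can write $K=\{h_1<\dots<h_m\}$. Take kinds $u\in N(h_1)$ and $u'\in N(h_m)\setminus N(h_{m-1})$. Kind $u$ has all the types in $K$, and $u'$ has only $h_m$ among them. By Claim 1, all proper subsets of $K$ lie in $\Gamma_u$.

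Give quota two to each type in $K$. Three applicants of kind $u$, credited with $K\setminus\{h_1\}$, $K\setminus\{h_2\}$ and $K\setminus\{h_3\}$, meet $\kappa$. So $\theta(\kappa)\le3$.

Two applicants of kind $u$ and two of kind $u'$ also meet $\kappa$, and all four are needed. Indeed, both applicants of kind $u$ must be credited with all of $K\setminus\{h_m\}$. Neither can then be credited with $h_m$, so both of the others must be. This contradicts (3).

Thus every clique of types is creditable. By Claim 1, the policy is pairwise. ∎

**Claim 4.** *The subgraph of $G$ induced by $H$ is perfect.*

*Proof.* Otherwise, some $M\subseteq H$ induces a graph as in Fact 2, with parameters $n$ and $\omega$. Call its cliques of size $\omega$ *large*. Give quota $\omega$ to each type in $M$.

One applicant for each large clique suffices to meet $\kappa$. The quotas sum to $n\omega$, and an applicant is credited with at most $\omega$ types of $M$. Hence $\theta(\kappa)=n$. Moreover, when $n$ applicants meet $\kappa$, each is credited within $M$ with a large clique, and each type of $M$ is credited exactly $\omega$ times. By linear independence,

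> $(*)$ whenever $n$ applicants meet $\kappa$, the $n$ large cliques are credited to them, one to each.

By Claim 2, every large clique has a least element under $\le$. Let $\beta(x)$ be the number of large cliques with least element $x$, so that $\sum_{x\in M}\beta(x)=n$. For $v\in M$, let $X_v=\{x\in M:x\le v\}$. A large clique intersects $X_v$ if and only if its least element lies in $X_v$. So $\sum_{x\in X_v}\beta(x)$ counts the large cliques that intersect $X_v$.

Let $\alpha_v$ be the largest size of an independent subset of $X_v$. We show that
$$
\sum_{x\in X_v}\beta(x)=\omega\alpha_v\qquad\text{whenever }X_v\ne M. \tag{2}
$$
Each member of an independent subset of $X_v$ lies in $\omega$ large cliques, and no clique contains two such members. This gives "$\ge$".

For "$\le$", note that $X_v$ induces a perfect graph. By Fact 1, it can be partitioned into $\alpha_v$ cliques. For each of these cliques, take $\omega$ applicants who can be credited with it. For each $x\in M\setminus X_v$, add $\omega$ applicants of a kind in $N(x)\setminus N(v)$. Such a kind exists because $x\not\le v$, and it has no type in $X_v$.

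The resulting set meets $\kappa$, and only $\omega\alpha_v$ of its members have a type in $X_v$. By (3), some $n$ of its members meet $\kappa$. By $(*)$, the large cliques that intersect $X_v$ are credited to distinct applicants with a type in $X_v$. This proves (2).

By (2) and induction along $\le$, the number $\beta(v)$ is divisible by $\omega$ whenever $X_v\neq M$. The induction applies because $x<v$ implies $v\notin X_x$, and so $X_x\ne M$. If $X_v=M$, then $v$ is the greatest element of $M$, and $\beta(v)=0$ because $\omega\ge2$. Hence $\omega$ divides $n$. This contradicts $n=\alpha\omega+1$. ∎

**Claim 5.** *$G$ is perfect.*

*Proof.* Otherwise $G$ has an odd hole, or an odd antihole on at least seven vertices. (The antihole on five vertices is a hole.) Call it $D$. By Claim 4, $D$ has a vertex outside $H$. Recall that no two kinds are adjacent and that the neighbors of $z$ are exactly the kinds.

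*Case 1: $D$ is a hole.* We first find along $D$ a sequence $u,h_1,\dots,h_{2k},u'$, where $k\ge1$, the $h_\ell$ are types, and $u,u'$ are kinds.

If $z\in D$, then $D$ contains exactly two kinds, and removing $z$ leaves such a sequence. If $z\notin D$, the kinds cut $D$ into arcs, and some arc has an odd number of edges. That arc is the sequence. We have $u=u'$ only if $D$ contains a single kind, and then $k\ge2$.

Since $D$ is induced, $h_1,\dots,h_{2k}$ is an induced path, and neither $u$ nor $u'$ has two compatible types on it. Give quota one to each $h_\ell$. An applicant is credited with at most two of these types, so $\theta(\kappa)=k$.

Take an applicant of kind $u$ for $h_1$, another of kind $u'$ for $h_{2k}$, and one applicant for each of the pairs $\{h_2,h_3\},\dots,\{h_{2k-2},h_{2k-1}\}$. These $k+1$ applicants meet $\kappa$. Any $k$ of them include one of the first two, and so are credited with at most $2k-1$ of the types. This contradicts (3).

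*Case 2: $D$ is an antihole on at least seven vertices.* Arrange its vertices in a cycle so that two are nonadjacent exactly when they are consecutive. Every vertex of $D$ lies in a triangle, so $z\notin D$. Thus $D$ contains either one kind or two consecutive kinds.

Suppose that $g,u,u',h$ are consecutive, where $u,u'$ are kinds. Then $g$ and $h$ are compatible types, $u$ has $h$ but not $g$, and $u'$ has $g$ but not $h$. This contradicts Claim 2.

So the cycle is $u,h_1,\dots,h_{2k}$, with one kind $u$. This kind has $h_2,\dots,h_{2k-1}$ and lacks $h_1$ and $h_{2k}$. Give quota one to each $h_\ell$. The odd-indexed types form a clique, as do the even-indexed ones, so $\theta(\kappa)=2$. If two applicants meet $\kappa$, the types must alternate between them. In particular, one of them has $h_1$ and the other has $h_{2k}$.

Now take one applicant who can be credited with $\{h_1,h_{2k}\}$, and $2k-2$ applicants of kind $u$. They meet $\kappa$, but no two of them do. This contradicts (3). ∎

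Claims 3 and 5 give (1). ∎

### Verification of Examples 2 and 3

In both examples the types are linearly ordered, so the sets $\rho(u)$ are nested. The subgraph induced by $H$ is a path.

An odd antihole on at least seven vertices avoids $z$ and contains at most two kinds, which are consecutive. It therefore contains five consecutive types, and hence a triangle of types. This is impossible.

An odd hole yields a sequence $u,h_1,\dots,h_{2m},u'$ as in Case 1 above. If $u\ne u'$, then $\rho(u)$ and $\rho(u')$ are not nested. So the odd holes are exactly the following: a kind $u$, a run of positive even length of consecutive types on the path that $u$ lacks, and the two types flanking the run, both of which $u$ has.

In Example 2, the types that a kind lacks form an initial piece of the path. There is no flanked run, and the policy is perfect.

In Example 3, the types that a kind lacks form an initial segment of the displayed order. Before $g_{2k-1}$ enters this segment, every run has odd length. When it enters, the run is $g_2,\dots,g_{2k-1}$, and a kind in $N(g_1)\setminus N(g_{2k-1})$ lacks exactly these types. Later runs are not flanked. So odd holes exist, and each contains all $2k$ types. ∎

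### Proof of Proposition 1

Let $\delta(B)$ denote the maximum in the statement. Taking $J=\emptyset$ shows that $\delta(B)\ge0$.

**Claim 6.** *$B$ meets $\kappa$ if and only if $\delta(B)=0$.*

*Proof.* An applicant is credited with at most one type of an independent set $J$. So if $B$ meets $\kappa$, then $|B_J|\ge\kappa(J)$.

Conversely, let $\delta(B)=0$. Delete $z$ from $G$. Replace each type $h$ by $\kappa_h$ nonadjacent copies, and each kind by the applicants of that kind in $B$. The new graph is perfect by Fact 1.

An independent set in it consists of copies of the types in some independent $J$, together with applicants outside $B_J$. Its size is at most $\kappa(J)+|B|-|B_J|\le|B|$. Since $B$ itself is independent, Fact 1 partitions the graph into $|B|$ cliques, each containing exactly one applicant. Credit each applicant with the types in her clique. This is permitted because the policy is pairwise, and it credits each type $h$ to $\kappa_h$ applicants. ∎

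**Claim 7.** *For independent $J,J'\subseteq H$, there are independent $J^-,J^+\subseteq J\cup J'$ with*
$$
\kappa(J^-)+\kappa(J^+)=\kappa(J)+\kappa(J')\quad\text{and}\quad N(J^-)\subseteq N(J)\cap N(J').
$$

*Proof.* Let $D$ be a component of the bipartite graph induced by $J\mathbin{\triangle}J'$. Its sides are $D\cap J$ and $D\cap J'$, one of which may be empty. We show that one of $N(D\cap J)$ and $N(D\cap J')$ contains the other.

Suppose that $u$ lies only in the first and $u'$ only in the second. A shortest path from $u$ to $u'$ through $D$ is induced. Its interior starts in $J$, ends in $J'$ and alternates, so it has an even number of vertices. Adding $z$ gives an odd hole, a contradiction.

For each $D$, put a side with the smaller set $N(\cdot)$ into $J^-$ and the other side into $J^+$. Put $J\cap J'$ into both. There are no edges between different components, and no edges from $J\cap J'$ to $J\cup J'$. So both sets are independent, and they have the stated properties. ∎

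We now show that $\delta$ is supermodular. Let $J$ and $J'$ attain $\delta(B)$ and $\delta(B')$. Put $P=(B\cup B')_{J^-}$ and $Q=(B\cap B')_{J^+}$. By Claim 7,
$$
P\cup Q\subseteq B_J\cup B'_{J'}\quad\text{and}\quad P\cap Q\subseteq B_J\cap B'_{J'}.
$$
Hence $|P|+|Q|\le|B_J|+|B'_{J'}|$, and
$$
\delta(B\cup B')+\delta(B\cap B')\ \ge\ \kappa(J^-)-|P|+\kappa(J^+)-|Q|\ \ge\ \delta(B)+\delta(B').
$$
Adding an applicant lowers $\delta$ by zero or one. Therefore $\delta(\emptyset)-\delta(\cdot)$ is a matroid rank function on any set of applicants.

It remains to show that $\sigma=\delta$. Claim 6 and the unit steps give $\sigma(B)\ge\delta(B)$. For the reverse inequality, take a set $B_0$, disjoint from $B$, that meets $\kappa$. The matroid on $B\cup B_0$ has rank $\delta(\emptyset)$, so adding $\delta(B)$ suitable elements to $B$ gives a spanning set. By Claim 6, that set meets $\kappa$. Thus $\sigma=\delta$, and in particular $\theta(\kappa)=\sigma(\emptyset)=\delta(\emptyset)$. ∎

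### Proof of Theorem 2

Write $C$ for $C^\Gamma$. By Proposition 1, $R(A)$ is the greedy basis of $A$. So $C$ is acceptant and $r(C(A))=r(A)$, which puts $C(A)$ in the stated family. If $A$ meets $\kappa$, then $\sigma(A)=0$ and the family is $\mathcal F(A)$.

*Merit-optimality.* Let $B$ be in the family, and let $T=\operatorname{Top}_m(A)$ for some $m$. It suffices to show that $|C(A)\cap T|\ge|B\cap T|$. This is clear if $T\subseteq C(A)$. Otherwise the second term of (1) lies inside $T$. Since $R(A)\cap T$ is a basis of $T$,
$$
|C(A)\setminus T|=|R(A)\setminus T|=r(A)-r(T)\le r(B)-r(B\cap T)\le|B\setminus T|.
$$
As $|C(A)|=|B|$, the inequality follows. In particular, $C$ is merit-undominated.

*Fairness.* Suppose that $j\in C(A)$, $i\in A\setminus C(A)$, $i\succ j$ and $\rho(i)\supseteq\rho(j)$. By Proposition 1, replacing $j$ by $i$ does not increase the shortfall. The new set lies in the family and merit-dominates $C(A)$, a contradiction.

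*Substitutability.* We isolate a claim that will be used again.

**Claim 8.** *Let $R$ be any map with $R(A)\subseteq A$ and $|R(A)|\le q$ for all $A$. Suppose that, for all $A$ and all $j\in A$,*
$$
R(A)-j\subseteq R(A-j)\quad\text{and}\quad|R(A-j)|\le|R(A)|. \tag{3}
$$
*Then the rule $C$ defined from $R$ by formula (1) is substitutable.*

*Proof.* Let $i\in C(A)-j$. If $i\in R(A-j)$, we are done. Otherwise $i\notin R(A)$. Let $T$ be the set of members of $A$ ranked at least as high as $i$. Then $i\in C(A)$ means that $|R(A)\cup T|\le q$.

If $j\notin R(A)$, condition (3) gives $R(A-j)=R(A)$. If $j\in R(A)$, then $R(A-j)$ consists of $R(A)-j$ and at most one other applicant. In both cases $|R(A-j)\cup(T-j)|\le q$, so $i\in C(A-j)$. ∎

An applicant lies in the greedy basis exactly when she increases the rank of the set of better applicants in the pool. By submodularity, she still does so after another applicant is removed. Also $r(A-j)\le r(A)$. So condition (3) holds, and Claim 8 applies. ∎

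## APPENDIX B

### Proof of Theorem 3

**Part 1.** Substitutable and size monotone rules satisfy the irrelevance of rejected contracts: $C(P)\subseteq P'\subseteq P$ implies $C(P')=C(P)$. With such rules, deferred acceptance is stable and strategy-proof for applicants (Hatfield and Milgrom, 2005; Aygün and Sönmez, 2013). Theorem 2 supplies the hypotheses.

Let $P_s$ be the set of all who propose to $s$, so that $\mu(s)=C_s(P_s)$. An applicant who prefers $s$ to her assignment lies in $P_s\setminus\mu(s)$. Fairness of $C_s$ then rules out justified envy.

For the remark on vertical categories, suppose that some applicants offer additional contracts that they prefer to their assignments. All these contracts were proposed during the process. Proceed through an institution's categories in order. By induction, each category $v$ faces a pool between $\mu(s,v)$ and $P_{(s,v)}$, and so chooses $\mu(s,v)$. Thus the institution keeps its assignment and chooses none of the additional contracts.

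**Part 2.** For a set $A$ that meets $\kappa$, let $m(A)$ be the smallest size of a subset that meets $\kappa$. By Theorem 1, there are $\kappa$ and a set $B$ meeting it with $m(B)>\theta(\kappa)$. Add to $B$, one at a time, the members of a set of size $\theta(\kappa)$ that meets $\kappa$. At some step $m$ decreases. So there are a set $A$ meeting $\kappa$ and an applicant $a\notin A$ with $m(A+a)<m(A)$.

Put $q=m(A)$, and let $d$ be a new applicant with no type. Choose $T_0\subseteq A+a$ of size $q-1$ that meets $\kappa$, and put $T=T_0+d$. Let $I=A+a+d$. Rank $d$ first, then $T_0$, then the rest. Every merit-undominated rule $C$ has two properties.

- **(a)** If $T\subseteq P$, then $C(P)=T$. Indeed, $T$ is feasible and consists of the $q$ best applicants.
- **(b)** If $P\subseteq A+d$, every member of $\mathcal F(P)$ has size $q$ and excludes $d$. Indeed, it must contain at least $m(A)=q$ members of $A$.

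Since $\mathcal F(A+d)\neq\emptyset$, we get $d\notin C(A+d)$ and $d\in C(I)$. So $C$ is not substitutable.

Let institution $s$ face this problem. Let $s'$ have one position, zero quotas and the same merit ordering, so that it chooses its best applicant. Applicant $a$ ranks $s'$ above $s$, applicant $d$ ranks $s$ above $s'$, and both find both acceptable. Members of $A$ accept only $s$. Suppose that $\mu$ is stable, and put $Y=\mu(s)$.

*Case 1: $s'$ is empty.* Then $a$ blocks with $s'$.

*Case 2: $d$ is at $s'$.* The set $Z=T\setminus Y$ contains $d$, and all its members prefer $s$ to their assignments. By (a), $C(Y\cup Z)=T$. So $Z$ blocks with $s$.

*Case 3: $a$ is at $s'$.* If $d$ is unmatched, she blocks with $s'$. Otherwise $d\in Y\subseteq A+d$. Since $|Y|\le q$, (b) gives $\mathcal F(Y)=\emptyset$. Choose an inclusion-minimal $Z\subseteq A\setminus Y$ with $\mathcal F(Y\cup Z)\ne\emptyset$. It is nonempty, and its members are unmatched. The set $C(Y\cup Z)$ has size $q$ and meets $\kappa$, so by minimality it contains $Z$. Thus $Z$ blocks with $s$.

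Each case contradicts stability. ∎

### Proof of Proposition 2

By Proposition 1, $B$ meets $\kappa$ if and only if $|B_J|\ge\kappa(J)$ for all independent $J$. If every type in $J$ is at most $h$, then $B_J\subseteq B_h$. So meeting $\kappa$ implies $|B_h|\ge\kappa^*_h$.

Conversely, suppose that $|B_h|\ge\kappa^*_h$ for all $h$. Let $h_1,\dots,h_m$ be the maximal members of an independent set $J$. In a hierarchy, the sets $N(h_\ell)$ are disjoint. Hence
$$
|B_J|=\sum_\ell|B_{h_\ell}|\ge\sum_\ell\kappa^*_{h_\ell}\ge\kappa(J).
$$

Theorem 1 of Aygün and Turhan (2026a) states that their rule, run with quotas $\kappa^*$, selects the merit-optimal set among those $B\subseteq A$ of size $\min\{q,|A|\}$ with $|B_h|\ge\min\{\kappa_h^*,|A_h|\}$ for all $h$. It requires that the quotas of the maximal proper subtypes of each $h$ sum to at most $\kappa^*_h$, and that those of the maximal types sum to at most $q$.

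Both requirements hold. Independent sets lying below types with disjoint sets $N(\cdot)$ have an independent union, and $\kappa(J)\le\theta(\kappa)\le q$ for every independent $J$. If $A$ meets $\kappa$, their family is $\mathcal F(A)$, so the two rules agree. ∎

### Proof of Theorem 4

**Necessity.** A rule that is merit-undominated under reduced quotas is merit-undominated. By Theorem 3, the policy is therefore perfect. So it is pairwise, and compatible types are nested.

Suppose that $f<g<h$, that $g$ is compatible with $f$ and $h$, and that $f$ and $h$ are not compatible. Give these three types quota one and all others quota zero, and let $q=2=\theta(\kappa)$. By Assumption 1, there are applicants $a,b,c,d$ whose types among the three are $\{f,g,h\}$, $\{g,h\}$, $\{h\}$ and $\emptyset$, respectively. Let $d\succ c\succ b\succ a$. Then
$$
\mathcal F^\circ(\{b,c,d\})=\{\{b,c\},\{b,d\}\},\qquad \mathcal F^\circ(\{a,b,c,d\})=\{\{a,b\},\{a,c\}\}.
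$$
The rule must choose $\{b,d\}$ from the first pool and $\{a,c\}$ from the second. So $c$ is rejected when $a$ is removed, contrary to substitutability.

**Sufficiency.** Let the policy be transitive. Direct each edge of $G$ at a kind away from that kind, and each edge between types toward the larger type. This orientation is transitive. So $G$ is a comparability graph, and hence perfect.

Fix a problem, and create $\kappa_h$ slots of each type $h$. Form a bipartite graph with the slots on the right. On the left are the applicants and a twin $t'$ of each slot $t$. There are three sorts of edges.

- Applicant $i$ is joined to each slot with a type in $\rho(i)$. The cost is her position in the merit ordering, the best applicant having position one.
- Twin $t'$ is joined, at cost zero, to each slot whose type is larger than and compatible with the type of $t$.
- Twin $t'$ is joined to $t$ at cost $|I|^2+1$. A slot matched by this edge is *idle*.

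Add positive perturbations, totaling less than one, so that distinct sets of edges have distinct costs. For a pool $A$, let $M(A)$ be the cheapest matching that covers all slots and uses only applicants in $A$. It exists because all slots can be idle. Let $R(A)$ be the set of applicants it uses.

For $k\le\kappa$, a set $B$ meets $k$ if and only if some matching covers all slots, uses only applicants in $B$, and has $k_h$ non-idle slots of each type $h$. To see this, suppose first that $B$ meets $k$. Discard surplus credits and assign the remaining ones to distinct slots. Each applicant's slots $t_1,\dots,t_p$ can be listed by increasing type. Match her to $t_1$, match $t_\ell'$ to $t_{\ell+1}$ for $\ell<p$, and leave the unassigned slots idle.

Conversely, a non-idle slot is matched either to an applicant or to the twin of a non-idle slot of smaller type. Following these links partitions the non-idle slots into sequences, each starting at a different applicant. By transitivity, she can be credited with all the types in her sequence.

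Let $k(A)$ count the non-idle slots of $M(A)$ by type. Since applicants have positive costs, no proper subset of $R(A)$ meets $k(A)$. Theorem 1 gives $|R(A)|=\theta(k(A))\le\theta(\kappa)\le q$. Define $C$ from $R$ by formula (1). This rule is acceptant.

We check condition (3). If $j\notin R(A)$, then $M(A-j)=M(A)$. Otherwise consider $M(A)\mathbin{\triangle}M(A-j)$. A component that avoids $j$ could be switched in either matching, and this would make one of them cheaper. So the symmetric difference is a single path starting at $j$. Both matchings cover every slot, so the path ends at a left vertex covered only by $M(A-j)$. Hence $R(A-j)$ consists of $R(A)-j$ and at most one other applicant. By Claim 8, $C$ is substitutable.

Finally, suppose that $\mathcal F^\circ(A)\neq\emptyset$. Then $A$ meets $\kappa^A$, and every $k\le\kappa$ that $A$ meets satisfies $k\le\kappa^A$. An idle slot costs more than all applicants together, so $k(A)=\kappa^A$. Thus $R(A)$ minimizes the sum of merit positions among the subsets of $A$ that meet $\kappa^A$. It is therefore the greedy basis of $A$ in the matroid of Proposition 1 for the quotas $\kappa^A$. By Theorem 2, $C(A)$ is the merit-optimal member of $\mathcal F^\circ(A)$. ∎
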